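\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\oL}{\overline{\mathcal{L}}_0}
\newcommand{\oF}{\overline{\mathcal{F}}_0}
\newcommand{\om}{\overline{m}_0}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\dive}{div}
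\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}

\title{A sharp threshold for the small noise limit of\\ Variational Mean-Field Games with space-dependent congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cosenza and Nenna proved that variational mean-field games with quadratic Hamiltonian $\Gamma$-converge to the first order game as the noise vanishes, when the congestion cost grows like a single power. We determine how far this extends to convex costs whose growth varies in space between two powers. For a bounded initial density with finite second moment, we show that the Eulerian and Lagrangian $\Gamma$-limits always exist, and are the relaxations of the first order problem from bounded densities. For the cost $\rho^p+a(x)\rho^q$ in dimension $d\geq2$, with $1<p<q$, the limit is the first order game for every bounded $\alpha$-H\"older weight $a\geq0$ if and only if
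\[
q\leq p+\frac\alpha2\max\Big\{p-1,\frac{p+1}{d-1}\Big\}.
\]
Above this threshold we construct strictly monotone games in which arbitrarily small noise multiplies the optimal cost by more than any prescribed factor. For $d\geq5$, $q=6$ and $p<3/2$ this happens even with a real-analytic weight.
\end{abstract}

\noindent{\footnotesize\textbf{AMS-Subject Classification}. 49N80, 49J45, 49Q22, 91A16.}

\tableofcontents

\section{Introduction}

A Mean-Field Game \cite{LL,HMC} with quadratic Hamiltonian and diffusivity $\nu\geq0$ is described by the system
\begin{equation}\label{e:system}
\left\{\begin{aligned}
&-\partial_tu-\tfrac\nu2\Delta u+\tfrac12|\nabla u|^2=f[\rho_t],\\
&\partial_t\rho-\tfrac\nu2\Delta\rho-\dive(\rho\nabla u)=0,\\
&\rho_{|t=0}=\rho_0,\qquad u_{|t=1}=g[\rho_1]
\end{aligned}\right.
\end{equation}
in $(0,1)\times\R^d$. When $f$ and $g$ are the derivatives of energies $F$ and $G$, the system is formally the optimality condition of a minimization problem. This problem can be posed on curves of densities or on measures on paths \cite{BCS,BCDN}.

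It is natural to expect that the problems with $\nu>0$ approximate the one with $\nu=0$. Cosenza and Nenna \cite{CN} proved this in the sense of $\Gamma$-convergence for both formulations, extending results on the Schr\"odinger problem \cite{Leo,BM}. The local part of their running cost is $\int L(\rho)\,dx$, where $L$ is convex and bounded above and below in terms of the same power of $\rho$. On the torus, stability of weak solutions \cite{CGPT} and rates of convergence \cite{TZ} are known for integrands $L(x,\rho)$, again with a single growth exponent.

In this paper we ask what happens when the growth depends on the position. The model case is
\begin{equation}\label{e:double}
L(x,r)=r^p+a(x)r^q,\qquad 1<p<q,\quad 0\leq a\in L^\infty(\R^d),
\end{equation}
in which crowding is penalized more severely in some regions than in others. The coupling $\partial_rL$ is still strictly increasing in the density. We show that the small noise limit can nevertheless differ from the first order game, and we find the exact range of exponents in which this can occur.

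The obstruction is a Lavrentiev gap. For the static integrals $\int(|\nabla v|^p+a|\nabla v|^q)$, such gaps go back to Zhikov \cite{Zh} and to Esposito, Leonetti and Mingione \cite{ELM}. Examples built on Cantor sets are due to Balci, Diening and Surnachev \cite{BDS}, and were extended to differential forms by Balci and Surnachev \cite{BS}. For the absence of the gap in the scalar case see \cite{BGS,BCFM,Bor} and the recent work \cite{HO} on the case $p>d$. We are not aware of earlier results of this kind for Mean-Field Games.

Two difficulties are specific to our setting. First, paths with finite entropy are not smooth competitors, and their marginals can be unbounded. It is therefore not clear on which side of a gap the noisy problems lie. Second, the recovery sequence of \cite{CN} is a convolution with the heat kernel. Convolution can make the energy blow up even when there is no gap (Remark \ref{rem:conv}), so the trajectories themselves have to be modified.

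Let us introduce the functionals, postponing the details to Section \ref{sec:pre}. Let $\cA(\rho)$ be the kinetic action of a curve of measures, $\ent$ the entropy and $I$ the Fisher information. For curves starting at $\rho_0$ and $\nu\geq0$, the Eulerian functional is
\[
\cF_\nu(\rho)=\cA(\rho)+\cC(\rho)+\frac\nu2\big(\ent(\rho_1)-\ent(\rho_0)\big)+\frac{\nu^2}8\int_0^1I(\rho_t)\,dt,
\]
where $\cC(\rho)=\int_0^1F(\rho_t)\,dt+G(\rho_1)$. For a probability measure $Q$ on $\Omega=C([0,1];\R^d)$ with marginals $Q_t$ and $Q_0=\rho_0$, the Lagrangian functionals are
\[
\cL_\nu(Q)=\nu H(Q|R^\nu)+\cC(Q)\quad(\nu>0),\qquad \cL_0(Q)=\cK(Q)+\cC(Q).
\]
Here $R^\nu$ is the reversible Wiener measure and $\cK$ is the mean kinetic energy of the paths. We use the following assumptions (see Section \ref{sec:hyp}):
\begin{itemize}
\item[(\ref{h:init})] $\rho_0$ is a bounded density with finite second moment;
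\item[(\ref{h:mfg})] $F$ and $G$ are sums of a convex local energy and a nonlocal term as in \cite{CN}, and the integrand $L(x,r)$ of $F$ grows at least like $r^p$ and at most like $r^q$;
\item[(\ref{h:bal})] for an exponent $\gamma>0$, $L(x,r)$ and $L(y,r)$ are comparable, and doubling in $r$, when $|x-y|\lesssim\eps$ and $r\lesssim\eps^{-\gamma}$.
\end{itemize}
Hypothesis \ref{h:init} is stronger than the finite entropy assumed in \cite{CN}. Define
\[
\cB=\Big\{Q:\ Q_0=\rho_0,\ \cK(Q)<\infty,\ \sup_t\|Q_t\|_{L^\infty}<\infty\Big\}
\]
and the relaxation
\[
\oL(Q)=\inf\Big\{\liminf_n\cL_0(Q^n):\ Q^n\in\cB,\ Q^n\to Q\text{ narrowly}\Big\}.
\]
In the same way, $\oF$ is the relaxation of $\cF_0$ from curves with $\sup_t\|\rho_t\|_{L^\infty}<\infty$, for uniform narrow convergence. We set $m_\nu=\inf\cF_\nu$ and $\om=\inf_\cB\cL_0$.

Our first result identifies the limit. It requires no continuity of $L$ in $x$.

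\begin{theorem}[Identification of the $\Gamma$-limit]\label{th:limit}
Under Hypotheses \ref{h:init} and \ref{h:mfg}, as $\nu\to0$, $\cL_\nu$ $\Gamma$-converges to $\oL$ for narrow convergence, and $\cF_\nu$ $\Gamma$-converges to $\oF$ for uniform narrow convergence. Both $m_\nu$ and $\inf\cL_\nu$ tend to $\om$.
\end{theorem}

Whether the limit is the first order game is governed by the exponent
\[
\gamma_*=\min\Big\{\frac2{p-1},\frac{2(d-1)}{p+1}\Big\}.
\]

\begin{theorem}[Convergence to the first order game]\label{th:nogap}
Assume Hypotheses \ref{h:init} and \ref{h:mfg}, and Hypothesis \ref{h:bal} with some $\gamma>0$ such that $\gamma\geq\gamma_*$. Then $\oL=\cL_0$ and $\oF=\cF_0$.
\end{theorem}

The main result is that $\gamma_*$ cannot be lowered. For $d\geq2$ and $\alpha>0$ put
\[
\boxed{\,q_*=p+\frac\alpha{\gamma_*}=p+\frac\alpha2\max\Big\{p-1,\frac{p+1}{d-1}\Big\}\,}
\]

\begin{theorem}[Failure of the small noise limit]\label{th:gap}
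Let $\eta\in(0,1/2)$, and assume one of the following:
\begin{itemize}
\item[(a)] $d\geq2$, $p>1$, $\alpha>0$ and $q>q_*$;
\item[(b)] $d\geq5$, $1<p<3/2$ and $q=6$.
\end{itemize}
There exist a probability density $\rho_0\in C_c^\infty$, a bounded smooth $V\geq0$, an open half-space $\Sigma$ and a bounded weight $a\geq0$, with $a^{1/\alpha}$ Lipschitz in case (a) and $a$ real-analytic in case (b), such that for
\[
F(\mu)=\int(\mu^p+a\mu^q)\,dx,\qquad G(\mu)=\int(\mu^p+V\mu)\,dx
\]
the following holds:
\begin{itemize}
\item[(i)] $m_0<\eta\lim_{\nu\to0}m_\nu$, so that $\oL\neq\cL_0$ and $\oF\neq\cF_0$;
\item[(ii)] at time $1$, every minimizer of $\cF_0$ or $\cL_0$ has mass at least $1-\eta$ in $\Sigma$;
\item[(iii)] for all small $\nu>0$, at time $1$, every minimizer of $\cF_\nu$ or $\cL_\nu$ has mass at most $\eta$ in $\Sigma$.
\end{itemize}
\end{theorem}

For $a\in C^{0,\alpha}$, the integrand \eqref{e:double} satisfies Hypothesis \ref{h:bal} with $\gamma=\alpha/(q-p)$. For $\alpha\leq1$, the weights in case (a) belong to $C^{0,\alpha}$. The three theorems therefore give the following.

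\begin{corollary}[Sharp threshold]\label{cor:sharp}
Let $d\geq2$, $1<p<q$ and $\alpha\in(0,1]$. Then $\cL_\nu$ $\Gamma$-converges to $\cL_0$ for all data satisfying Hypotheses \ref{h:init} and \ref{h:mfg}, with $L$ as in \eqref{e:double} and $a\in C^{0,\alpha}(\R^d)$, if and only if $q\leq q_*$. The same is true of $\cF_\nu$ and $\cF_0$. For $d=1$ the convergence holds for every $q$.
\end{corollary}

For instance, in the plane and with a Lipschitz weight, the cost $\rho^2+a\rho^3$ always has the expected limit, while $\rho^2+a\rho^4$ need not.

We now describe the proofs. Theorem \ref{th:limit} rests on an inequality for the occupation density $\sigma=\int_0^1Q_t\,dt$: the mean oscillation of $\log\sigma$ along a path is at most $\sqrt{2\cK(Q)I(\sigma)}$ (Lemma \ref{lem:osc}). Any amount of noise makes $I(\sigma)$ finite. Almost every path then sees a bounded density, and we reach $\cB$ by discarding few paths and averaging in time. Finite Fisher information plays a related role for Nelson diffusions and in Markov uniqueness \cite{MZ,CF}. To obtain the lower bound on path space, we apply the Eulerian inequality of \cite{BCDN} separately on each cell of a fine partition of $\Omega$. The upper bound on $\cB$ uses the recovery sequence of \cite{CN}.

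For Theorem \ref{th:nogap} we lower the occupation density to order $\eps^{-\gamma}$ on every cube of side $\eps$, and smooth only afterwards. The two terms in $\gamma_*$ correspond to two ways of doing so. If $\gamma\geq2/(p-1)$, few paths meet an overcrowded cube, and we discard them. If $\gamma\geq2(d-1)/(p+1)$, the overcrowded cubes are few. We then erase the loops which paths make from these cubes, and we can afford to cross each of them at high speed.

In Theorem \ref{th:gap} the region where $a$ is positive forms a wall. It is pierced by channels which narrow to points. A deterministic population can cross these necks at finite cost, but only with unbounded density. In case (a) the necks lie on a Cantor set, and this geometry is taken from \cite{BDS,BS}. To see the link, minimize $|w|^2/(2r)+L(x,r)$ over $r$ for a fixed flux $w$. The result is comparable to $|w|^{2p/(p+1)}+a^{1/(q+1)}|w|^{2q/(q+1)}$, and $q>q_*$ becomes the range of the static examples of \cite[Theorem A]{BS} for divergence-free fields. In case (b) the population moves in a thin layer along a cone. This case contrasts with the scalar theory, where Borowski \cite{Bor} proved that a $C^\infty$ weight excludes the gap for all $p$ and $q$. We do not know whether an analytic example exists for $2\leq d\leq4$.

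Section \ref{sec:pre} contains the setting and two elementary operations on path measures. Theorems \ref{th:limit}, \ref{th:nogap} and \ref{th:gap} are proved in Sections \ref{sec:limit}, \ref{sec:nogap} and \ref{sec:gap}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We identify an absolutely continuous measure with its density. We write $M_2(\mu)=\int|x|^2d\mu$, and $\tau_s$ for the centered Gaussian density with covariance $sI_d$. The symbol $\lesssim$ denotes an inequality up to a constant. The entropy $\ent(\mu)=\int\mu\log\mu$ satisfies $\ent(\mu)\geq-\pi M_2(\mu)$. The Fisher information is $I(\mu)=4\int|\nabla\sqrt\mu|^2$ if $\sqrt\mu\in H^1$, and $+\infty$ otherwise. It is convex and does not increase under convolution with a probability measure.

The space $\Omega$ carries the uniform distance, and $W_2$ is the Wasserstein distance on $\R^d$ or on $\Omega$. We put $k(\omega)=\frac12\int_0^1|\dot\omega_t|^2dt$, with value $+\infty$ outside $H^1$, and $\cK(Q)=\int k\,dQ$. Then
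\begin{equation}\label{e:holder}
|\omega_t-\omega_s|^2\leq2k(\omega)|t-s|,\qquad M_2(Q_1)\leq2M_2(Q_0)+4\cK(Q).
\end{equation}
In particular, a family with fixed $Q_0$ and bounded $\cK$ is tight. We write $Q_\bullet=(Q_t)_{t\in[0,1]}$. Narrow convergence of $Q$ implies uniform narrow convergence of $Q_\bullet$, that is, uniform convergence for the transport distance with cost $\min\{1,|x-y|\}$ \cite[Lemma 2.1]{CN}.

The \emph{occupation measure} of a finite measure $Q$ on $\Omega$ is
\[
\sigma_Q=\int_0^1Q_t\,dt.
\]
To \emph{normalize} a path $\omega$ defined on $[0,T]$ means to replace it by $t\mapsto\omega_{Tt}$. This multiplies its kinetic energy by $T$, and divides by $T$ the time it spends in any set.

\subsection{Kinetic energy and relative entropy}

The action of a narrowly continuous curve of probability measures is
\[
\cA(\rho)=\inf\Big\{\frac12\int_0^1\!\!\int|v_t|^2d\rho_t\,dt:\ \partial_t\rho+\dive(\rho v)=0\Big\}.
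\]
One has $\cA(Q_\bullet)\leq\cK(Q)$. Conversely, by the superposition principle \cite[Theorems 8.2.1 and 8.3.1]{AGS}, every curve in $\cP_2(\R^d)$ with finite action has a \emph{lift}: a measure $Q$ with $Q_\bullet=\rho$ and $\cK(Q)=\cA(\rho)$.

Let $W$ be a standard Brownian motion, $R^{\nu,x}=\Law(x+\sqrt\nu W)$ and $R^\nu=\int R^{\nu,x}dx$. The relative entropy $H(Q|R^\nu)=\int\log(dQ/dR^\nu)\,dQ$ is well defined in $(-\infty,+\infty]$ when $Q_0\in\cP_2(\R^d)$. We use the following result of Benamou, Carlier, Di Marino and Nenna. It is the equivalence of the two formulations in \cite[Sections 2 and 4]{BCDN}, combined with \cite[Lemma 4.1]{BCDN} and a rescaling of time.

\begin{proposition}[\cite{BCDN}]\label{prop:bcdn}
Let $\nu>0$, let $Q_0\in\cP_2(\R^d)$ have finite entropy, and let $H(Q|R^\nu)<\infty$. Then $Q_\bullet$ is a continuous curve in $\cP_2(\R^d)$ and
\[
\nu H(Q|R^\nu)\geq\cA(Q_\bullet)+\frac{\nu^2}8\int_0^1I(Q_t)\,dt+\frac\nu2\big(\ent(Q_0)+\ent(Q_1)\big).
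\]
\end{proposition}

\subsection{Hypotheses and Functionals}\label{sec:hyp}

\begin{hypothesis}[Initial condition]\label{h:init}
$\rho_0\in\cP_2(\R^d)\cap L^\infty(\R^d)$.
\end{hypothesis}

\begin{hypothesis}[Space-dependent congestion]\label{h:mfg}
$F=F_1+F_2$ and $G=G_1+G_2$. The functionals $F_2,G_2:\cP_2(\R^d)\to[0,\infty)$ are $W_2$-continuous and narrowly lower semicontinuous. The local terms are
\[
F_1(\mu)=\int L(x,\mu(x))\,dx,\qquad G_1(\mu)=\int L_G(x,\mu(x))\,dx,
\]
with value $+\infty$ if $\mu$ is not absolutely continuous. The integrand $L:\R^d\times[0,\infty)\to[0,\infty)$ is Borel and convex in $r$, and for some $1<p\leq q$ and $C_L>0$
\begin{equation}\label{e:growth}
C_L^{-1}r^p-C_Lr\leq L(x,r)\leq C_L(r^q+r).
\end{equation}
The integrand $L_G$ satisfies the same conditions with its own exponents $1<p_G\leq q_G$.
\end{hypothesis}

\begin{hypothesis}[Balance with exponent $\gamma$]\label{h:bal}
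For every $M\geq1$ there is $C_M$ such that, for all $\eps\in(0,1]$,
\[
L(x,Mr)\leq C_M\big(L(y,r)+r\big)\qquad\text{if }|x-y|\leq M\eps\text{ and }0\leq r\leq\eps^{-\gamma}.
\]
\end{hypothesis}

Conditions of this type are standard for generalized Orlicz spaces \cite{HH}. If $p=q$, Hypothesis \ref{h:bal} holds for every $\gamma$. For \eqref{e:double}, it holds with $\gamma=\alpha/(q-p)$ whenever $a(x)\lesssim a(y)+|x-y|^\alpha$, because $|x-y|^\alpha r^q\leq M^\alpha r^p$ in the stated range.

Hypotheses \ref{h:init} and \ref{h:mfg} are in force from now on. The functionals of the introduction equal $+\infty$ if the initial condition fails or if their first term is infinite. We write $\cC(Q)=\cC(Q_\bullet)$, and split $\cC=\cC_1+\cC_2$ into its local and nonlocal parts. We will use three simple facts.

First, $F_1$ and $G_1$ are narrowly lower semicontinuous. Indeed, a narrowly convergent sequence with bounded $F_1$ converges weakly in $L^p$, and $F_1$ is convex and strongly lower semicontinuous by Fatou's lemma. Hence $\cL_0$ and $\cF_0$ are lower semicontinuous, and
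\begin{equation}\label{e:order}
\cL_0\leq\oL,\qquad\cF_0\leq\oF,\qquad\oF(Q_\bullet)\leq\oL(Q),\qquad\inf\oF=\inf\oL=\om.
\end{equation}
The relaxations are lower semicontinuous as well. Minimizers of $\cL_\nu$ and $\cF_\nu$ exist by the direct method, as in \cite{CN}.

Second, $L(x,r)$ and $L(x,r)/r$ are nondecreasing in $r$. By convexity and \eqref{e:growth}, if $\mu,\mu'\leq M$ then
\begin{equation}\label{e:lip}
|F_1(\mu)-F_1(\mu')|+|G_1(\mu)-G_1(\mu')|\lesssim_M\|\mu-\mu'\|_{L^1}.
\end{equation}

Third, $W_2(Q^n,Q)\to0$ implies $\cC_2(Q^n)\to\cC_2(Q)$, since the marginals converge uniformly in time and stay in a compact subset of $\cP_2(\R^d)$. For this reason we do not discuss $\cC_2$ when an approximation converges in $W_2$.

\subsection{Freezing and time averaging}

To \emph{freeze} a path means to replace it by the constant path at its initial point.

\begin{lemma}\label{lem:freeze}
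Let $\cL_0(Q)<\infty$, and let $A_n\subset\Omega$ be Borel sets with $Q(A_n)\to1$. There exist $Q^n\to Q$ in $W_2$ such that $Q^n_0=\rho_0$, $Q^n_1\in L^\infty$,
\[
Q^n_t\leq(Q|_{A_n})_t+\rho_0\ \text{ for all }t,\qquad\limsup_n\cL_0(Q^n)\leq\cL_0(Q).
\]
\end{lemma}

\begin{proof}
The measure $Q_1$ has a density. Intersecting $A_n$ with $\{\omega:Q_1(\omega_1)\leq n\}$, we may assume that $(Q|_{A_n})_1\leq n$. Given $\theta_n\in(0,1)$, define $Q^n$ by keeping the part $(1-\theta_n)Q|_{A_n}$ of $Q$ and freezing the rest. The claims on the marginals follow, and $\cK(Q^n)\leq\cK(Q)$. By \eqref{e:holder},
\[
W_2^2(Q^n,Q)\leq2\theta_n\cK(Q)+2\int_{A_n^c}k\,dQ.
\]
Put $\mu_n=(Q|_{A_n^c})_0\leq\rho_0$. Then $Q^n_t\leq(1-\theta_n)Q_t+\theta_n(\rho_0+\mu_n/\theta_n)$, so convexity and \eqref{e:growth} give
\[
F_1(Q^n_t)\leq F_1(Q_t)+C\big(\theta_n+\theta_n^{1-q}Q(A_n^c)\big).
\]
The same bound holds for $G_1$ with $q_G$. It remains to let $\theta_n\to0$ slowly enough.
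\end{proof}

Let $X\sim Q$, extended by $X_t=X_0$ for $t<0$ and $X_t=X_1$ for $t>1$. Let $S$ be uniform on $[0,1]$ and independent of $X$. For $\delta\in(0,1)$ define
\[
T_\delta Q=\Law\big(t\mapsto X_{(t-\delta S)/(1-\delta)}\big).
\]

\begin{lemma}\label{lem:shift}
The map $T_\delta$ preserves the marginals at times $0$ and $1$ and does not increase $W_2$. Moreover
\[
\cK(T_\delta Q)=\frac{\cK(Q)}{1-\delta},\qquad(T_\delta Q)_t\leq\frac{\sigma_Q}\delta+Q_0+Q_1\ \text{ for all }t.
\]
If $\cL_0(Q)<\infty$ and $Q_1\in L^\infty$, then $T_\delta Q\to Q$ in $W_2$ and $\limsup\cL_0(T_\delta Q)\leq\cL_0(Q)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
For fixed $t$, the time $(t-\delta S)/(1-\delta)$ is uniform on an interval of length at least $\delta$, which gives the bound on the marginals. This time differs from $t$ by at most $\delta/(1-\delta)$, which gives the convergence in $W_2$ by \eqref{e:holder}. By Jensen's inequality,
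\[
\int_0^1F_1((T_\delta Q)_t)\,dt\leq(1-\delta)\int_0^1F_1(Q_t)\,dt+\frac\delta2\big(F_1(Q_0)+F_1(Q_1)\big),
\]
and $F_1$ is finite on bounded densities. The other statements are immediate.
\end{proof}

\section{Identification of the $\Gamma$-limit}\label{sec:limit}

In this section we prove Theorem \ref{th:limit}.

\subsection{Finite Fisher information}

The main tool is the following inequality.

\begin{lemma}\label{lem:osc}
Let $Q\in\cP(\Omega)$ and $\sigma=\sigma_Q$, with $\cK(Q)<\infty$ and $I(\sigma)<\infty$. Then
\[
\int\operatorname*{ess\,sup}_{s,t\in[0,1]}\big|\log\sigma(\omega_t)-\log\sigma(\omega_s)\big|\,dQ(\omega)\leq\sqrt{2\cK(Q)I(\sigma)}.
\]
\end{lemma}

\begin{proof}
Let $X\sim Q$ and $Z\sim\tau_1$ be independent. The random path $Y^\eps=X+\eps Z$ has the smooth positive occupation density $\sigma_\eps=\sigma*\tau_{\eps^2}$. The chain rule and the Cauchy--Schwarz inequality give
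\[
\E\sup_{s,t}\big|\log\sigma_\eps(Y^\eps_t)-\log\sigma_\eps(Y^\eps_s)\big|
\leq\E\int_0^1|\nabla\log\sigma_\eps(Y^\eps_t)||\dot X_t|\,dt\leq\sqrt{2\cK(Q)I(\sigma_\eps)},
\]
and $I(\sigma_\eps)\leq I(\sigma)$. Since $\tau_1(\cdot+z)\lesssim_z\tau_2$, we have $\sigma_\eps(x+\eps z)\to\sigma(x)$ for every Lebesgue point $x$ of $\sigma$ and every $z\in\R^d$. By the definition of $\sigma$, almost surely $X_t$ is a Lebesgue point with $0<\sigma(X_t)<\infty$ for a.e.\ $t$. Thus, almost surely, $\log\sigma_\eps(Y^\eps_t)\to\log\sigma(X_t)$ for a.e.\ $t$. We conclude by Fatou's lemma.
\end{proof}

\begin{proposition}\label{prop:fisher}
If $\int_0^1I(Q_t)\,dt<\infty$, then $\oL(Q)=\cL_0(Q)$. If $\int_0^1I(\rho_t)\,dt<\infty$, then $\oF(\rho)=\cF_0(\rho)$.
\end{proposition}

\begin{proof}
By \eqref{e:order} we may assume that $\cL_0(Q)<\infty$. Let $\sigma=\sigma_Q$. By convexity $I(\sigma)<\infty$, so Lemma \ref{lem:osc} shows that the sets
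\[
A_n=\{\omega:\sigma(\omega_t)\leq n\text{ for a.e. }t\}
\]
satisfy $Q(A_n)\to1$. The occupation measure of $Q|_{A_n}$ is at most $\sigma$ and is concentrated on $\{\sigma\leq n\}$. Hence the measures $Q^n$ of Lemma \ref{lem:freeze} satisfy $\sigma_{Q^n}\leq n+\rho_0$.

By Lemma \ref{lem:shift}, $T_\delta Q^n\in\cB$, and letting $\delta\to0$ gives $\oL(Q^n)\leq\cL_0(Q^n)$. Letting $n\to\infty$ and using the lower semicontinuity of $\oL$, we obtain $\oL(Q)\leq\cL_0(Q)$. For the second statement, apply the first to a lift of $\rho$ and use \eqref{e:order}.
\end{proof}

\subsection{Lower bound}

If $\nu>0$ and $\cF_\nu(\rho)<\infty$, then Proposition \ref{prop:fisher} applies to $\rho$. Moreover $\ent(\rho_1)\geq-\pi(2M_2(\rho_0)+4\cA(\rho))$. Therefore, for $0<\nu<1/(2\pi)$,
\begin{equation}\label{e:eullower}
\cF_\nu\geq(1-2\pi\nu)\oF-C\nu,
\end{equation}
where $C$ depends only on $\rho_0$. Since $\oF$ is lower semicontinuous, this is the Eulerian $\Gamma$-$\liminf$ inequality. The Lagrangian one requires more care, because a lift of $Q_\bullet$ may be far from $Q$.

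\begin{proposition}\label{prop:lower}
If $\nu_n\to0$ and $Q^n\to Q$ narrowly, then $\liminf_n\cL_{\nu_n}(Q^n)\geq\oL(Q)$.
\end{proposition}

\begin{proof}
We may assume that $\cL_{\nu_n}(Q^n)$ is bounded above. For $N$ a power of $2$, divide $\R^d$ into the cubes of side $1/N$ tiling $[-N,N)^d$ and one exterior piece. Divide $\Omega$ into cells $\Omega_i$, $1\leq i\leq J_N$, according to the pieces which contain $\omega_0,\omega_{1/N},\dots,\omega_1$. Choose $N=N_n\to\infty$ so slowly that $\nu_n\log J_{N_n}\to0$.

Write $Q^n=\sum_i\lambda_iQ^{n,i}$, where $\lambda_i=Q^n(\Omega_i)>0$ and $Q^{n,i}$ is $Q^n$ conditioned on $\Omega_i$. Then
\[
\sum_i\lambda_iH(Q^{n,i}|R^{\nu_n})=H(Q^n|R^{\nu_n})-\sum_i\lambda_i\log\lambda_i\leq H(Q^n|R^{\nu_n})+\log J_{N_n}.
\]
Since $Q^{n,i}_0\leq\rho_0/\lambda_i$, Proposition \ref{prop:bcdn} applies to each $Q^{n,i}$. Let $P^{n,i}$ be a lift of $Q^{n,i}_\bullet$, and set $P^n=\sum_i\lambda_iP^{n,i}$. Then $P^n_\bullet=Q^n_\bullet$, and summing the inequalities gives
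\[
\cK(P^n)\leq\nu_nH(Q^n|R^{\nu_n})+\nu_n\log J_{N_n}+\frac{\pi\nu_n}2\big(M_2(\rho_0)+M_2(P^n_1)\big).
\]
By \eqref{e:holder}, $\cK(P^n)$ is bounded and the last term tends to zero. Proposition \ref{prop:bcdn} for $Q^n$ also shows that $\int_0^1I(P^n_t)\,dt<\infty$. Hence, by Proposition \ref{prop:fisher},
\[
\oL(P^n)=\cL_0(P^n)\leq\cL_{\nu_n}(Q^n)+o(1).
\]

It remains to show that $P^n\to Q$. The sequence $P^n$ is tight. Each $\Omega_i$ is a finite intersection of events that involve a single time, so $P^{n,i}$ is concentrated on $\Omega_i$ just as $Q^{n,i}$ is. Thus $P^n$ and $Q^n$ give the same mass to every cell. For dyadic times $t_1,\dots,t_l$ and $\varphi\in C_c((\R^d)^l)$, it follows that
\[
\int\varphi(\omega_{t_1},\dots,\omega_{t_l})\,d(P^n-Q^n)\to0.
\]
Every cluster point of $P^n$ therefore equals $Q$.
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem \ref{th:limit}]
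Let $Q\in\cB$, let $X\sim Q$ be independent of $W$, and put $Q^\nu=\Law(X+\sqrt\nu W)$. This is the recovery sequence of \cite[Section 4.2]{CN}, and $Q^\nu\to Q$ in $W_2$. By the Cameron--Martin formula, $\Law(\omega+\sqrt\nu W)$ has entropy $k(\omega)/\nu$ relative to $R^{\nu,\omega_0}$. Conditioning on the initial point and using the convexity of the entropy, we get
\[
\nu H(Q^\nu|R^\nu)\leq\cK(Q)+\nu\ent(\rho_0).
\]
The marginals $Q^\nu_t=Q_t*\tau_{\nu t}$ are uniformly bounded and converge to $Q_t$ in $L^1$. By \eqref{e:lip}, $\limsup\cL_\nu(Q^\nu)\leq\cL_0(Q)$. The $\Gamma$-$\limsup$ is lower semicontinuous, so it is at most $\oL$.

Proposition \ref{prop:bcdn} gives, for every $P\in\cP(\Omega)$,
\begin{equation}\label{e:compare}
\cF_\nu(P_\bullet)\leq\cL_\nu(P)-\nu\ent(\rho_0).
\end{equation}
Applying the same construction to lifts of bounded curves, we obtain the Eulerian $\Gamma$-$\limsup$ inequality. The lower bounds were proved above. Finally, the construction shows that $\limsup_\nu\inf\cL_\nu\leq\om$, and \eqref{e:eullower} shows that $\liminf_\nu m_\nu\geq\om$. By \eqref{e:compare}, both values converge to $\om$.
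\end{proof}

\section{Convergence to the first order game}\label{sec:nogap}

In this section we prove Theorem \ref{th:nogap}. We first explain why smoothing alone is not enough.

\begin{remark}\label{rem:conv}
Take \eqref{e:double} with $a(x)=\min\{(x_d)_+,1\}^\alpha$ and $q>p+\alpha p/d$. Choose $s$ with $(d+\alpha)/q<s<d/p$, and let $\mu$ be proportional to $|x|^{-s}$ on $\{|x|<1,\,x_d<0\}$ and zero elsewhere. Then $F_1(\mu)<\infty$. Integrating over the ball of radius $\sqrt\nu$ gives
\[
F_1(\mu*\tau_\nu)\gtrsim\nu^{(d+\alpha-sq)/2}\to\infty.
\]
For $d\geq2$ one has $p+\alpha p/d<q_*$, unless $p(d-2)=d$.
\end{remark}

\subsection{Lowering the occupation density}

Let $\mathcal D_\eps$ be the grid of half-open cubes of side $\eps\in(0,1]$.

\begin{proposition}\label{prop:decongest}
Let $\gamma>0$ and $\gamma\geq\gamma_*$. Suppose that $Q_0=\rho_0$, $Q_1\in L^\infty$, $\cK(Q)<\infty$ and $\sigma=\sigma_Q\in L^p$. Put $b=\rho_0+Q_1$. There exist $P^\eps\in\cP(\Omega)$ such that, as $\eps\to0$:
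\begin{itemize}
\item[(i)] $P^\eps_0=\rho_0$, $P^\eps_1\leq b$ and $P^\eps_1\to Q_1$ in $L^1$;
\item[(ii)] $W_2(P^\eps,Q)\to0$ and $\limsup\cK(P^\eps)\leq\cK(Q)$;
\item[(iii)] $\sigma_{P^\eps}(D)\leq2\min\{\sigma(D),\eps^{d-\gamma}\}+b(D)$ for every $D\in\mathcal D_\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
Call $D\in\mathcal D_\eps$ \emph{crowded} if $\sigma(D)>\eps^{d-\gamma}$. Let $N$ be the number of crowded cubes and $B$ their union. Since $|B|=N\eps^d\leq\eps^\gamma$, we have
\[
\beta_\eps:=\int_B\sigma^p\,dx\to0.
\]
On a crowded cube, Jensen's inequality gives $\int_D\sigma^p\geq\eps^{-\gamma(p-1)}\sigma(D)$. Hence
\begin{equation}\label{e:crowded}
N\eps^{d-\gamma}\leq\sigma(B)\leq\beta_\eps\eps^{\gamma(p-1)}.
\end{equation}

\emph{Case 1: $\gamma(p-1)\geq2$.} Let $B'$ be the union of the crowded cubes and their neighbors. By \eqref{e:crowded},
\[
\sigma(B')\leq\sigma(B)+3^dN\eps^{d-\gamma}\leq(1+3^d)\beta_\eps\eps^2.
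\]
Let $M\geq1$. By \eqref{e:holder}, a path with $k\leq M$ which meets $B$ spends a time at least $\eps^2/(2M)$ in $B'$. Therefore
\[
Q(\omega\text{ meets }B)\leq Q(k>M)+2M(1+3^d)\beta_\eps.
\]
Letting $\eps\to0$ and then $M\to\infty$ shows that this probability tends to zero. Let $P^\eps$ be obtained by freezing the paths that meet $B$. Then (i) and (ii) hold, and $\sigma_{P^\eps}\leq\sigma1_{B^c}+\rho_0$ gives (iii).

\emph{Case 2: $\gamma(p+1)\geq2(d-1)$.} Choose integers $J=J_\eps\to\infty$ with $J^2\beta_\eps\to0$, and put $h=\eps^{d-\gamma}/(J+1)$. Let $X\sim Q$, and let $U$ be uniform on $[0,1]$ and independent of $X$. Define
\[
t_0=0,\qquad t_j=\frac{j-1+U}J\quad(1\leq j\leq J),\qquad t_{J+1}=1.
\]
Then
\begin{equation}\label{e:sample}
\frac1J\sum_{j=1}^J\Law(X_{t_j})=\sigma.
\end{equation}
If one of $X_{t_1},\dots,X_{t_J}$ lies in $B$, we freeze $X$. This has probability at most $J\sigma(B)\leq J\beta_\eps\to0$.

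Otherwise we modify $X$ in each window $[t_{j-1},t_j]$ as follows.
\begin{enumerate}
\item Follow $X$ until the first time $s$ at which it lies in the closure of a crowded cube $D$ not yet treated in this window. Break ties by a fixed ordering of the cubes. Let $s'$ be the last time in the window at which $X\in\overline D$.
\item Replace $X|_{[s,s']}$ by a \emph{shortcut}: the broken line from $X_s$ to $X_{s'}$ through the center of $D$, run at constant speed in time $h$. Mark $D$ as treated and return to step 1, starting from time $s'$.
\item On reaching the end of the window, wait at $X_{t_j}$ for the total length of the intervals $[s,s']$ removed from this window.
\end{enumerate}
Each crowded cube is treated at most once per window. The retained parts of $X$ avoid $B$, except at finitely many times. The new path joins $X_0$ to $X_1$, and its duration $T$ satisfies
\[
1\leq T\leq1+(J+1)Nh\leq1+\beta_\eps.
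\]
Let $Y$ be the normalized path, or the frozen path on the exceptional event, and put $P^\eps=\Law(Y)$. Property (i) is clear.

A shortcut has length at most $\sqrt d\,\eps$, and $N\leq\beta_\eps\eps^{\gamma p-d}$ by \eqref{e:crowded}. The total kinetic energy of the shortcuts is thus at most
\[
(J+1)N\frac{d\eps^2}{2h}\leq\frac d2(J+1)^2\beta_\eps\,\eps^{\gamma(p+1)-2(d-1)}\to0.
\]
This proves the bound on $\cK$. If the path is not frozen, then $Y_t$ is within $\sqrt d\,\eps$ of some $X_s$ with $|s-t|\leq1/J+2\beta_\eps$. By \eqref{e:holder},
\[
\|Y-X\|_\infty\leq\sqrt d\,\eps+\sqrt{2k(X)(1/J+2\beta_\eps)}.
\]
If it is frozen, then $\|Y-X\|_\infty^2\leq2k(X)$. This proves (ii).

For (iii), we bound the occupation measure before normalization, which only decreases it. The retained parts contribute at most $\sigma1_{B^c}$. Each wait lasts at most $1/J$, so by \eqref{e:sample} the waits at $X_{t_1},\dots,X_{t_J}$ also contribute at most $\sigma1_{B^c}$. The wait at $X_1$ and the frozen paths contribute at most $b$. The shortcuts give mass at most $(J+1)h=\eps^{d-\gamma}$ to each crowded cube, and none to the other cubes.
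\end{proof}

\subsection{Smoothing and convergence of the energy}

\begin{proof}[Proof of Theorem \ref{th:nogap}]
By \eqref{e:order} and the existence of lifts, it suffices to show that $\oL(Q)\leq\cL_0(Q)$ whenever $\cL_0(Q)<\infty$. By Lemma \ref{lem:freeze} we may assume that $Q_1\in L^\infty$. By Lemma \ref{lem:shift} it is then enough to prove, for each fixed $\delta\in(0,1)$, that
\begin{equation}\label{e:goal}
\oL(T_\delta Q)\leq\cL_0(T_\delta Q).
\end{equation}
Let $\sigma=\sigma_Q$. By Jensen's inequality, $\Phi(x):=L(x,\sigma(x))+\sigma(x)$ is integrable. In particular $\sigma\in L^p$. Take $P^\eps$ and $b$ from Proposition \ref{prop:decongest}.

\emph{Step 1: bounded marginals.} Let $Y\sim P^\eps$, let $Z$ be independent and uniform on $[-\frac12,\frac12]^d$, and let $\zeta_s$ be the density of $sZ$. Go straight from $Y_0$ to $Y_0+\eps Z$ in time $\eps$, follow $Y+\eps Z$, and go straight from $Y_1+\eps Z$ to $Y_1$ in time $\eps$. Let $\widetilde P^\eps$ be the law of the normalized path.

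This path has the same endpoints as $Y$. Its energy is at most $(1+2\eps)(k(Y)+d\eps)$, and its distance from $Y$ is at most $\sqrt d\,\eps+\sqrt{2\eps k(Y)}$. So $\widetilde P^\eps$ still satisfies (i) and (ii). Moreover
\[
\sigma_{\widetilde P^\eps}\leq\sigma_{P^\eps}*\zeta_\eps+2\eps\int_0^1b*\zeta_{s\eps}\,ds.
\]
The cube of side $\eps$ centered at $x$ meets at most $2^d$ cubes of $\mathcal D_\eps$, and these lie in the concentric cube of side $3\eps$. By (iii), $\sigma_{\widetilde P^\eps}\lesssim_d r_\eps+b_\eps$, where
\[
r_\eps=\min\{\sigma*\zeta_{3\eps},\eps^{-\gamma}\},\qquad b_\eps=b+b*\zeta_{3\eps}+\int_0^1b*\zeta_{s\eps}\,ds.
\]
The functions $b_\eps$ are uniformly bounded and converge in $L^1$. By Lemma \ref{lem:shift}, the measure $Q^\eps=T_\delta\widetilde P^\eps$ satisfies
\begin{equation}\label{e:dom}
Q^\eps_t\leq C_\delta(r_\eps+b_\eps)\qquad\text{for all }t.
\end{equation}
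Hence $Q^\eps\in\cB$. Also $Q^\eps\to T_\delta Q$ in $W_2$ and $\limsup\cK(Q^\eps)\leq\cK(T_\delta Q)$.

\emph{Step 2: domination of the congestion.} Let $M=\max\{4C_\delta,2\sqrt d\}$. Fix $x$ with $r:=r_\eps(x)/2>0$. If $y$ lies in the cube of side $3\eps$ centered at $x$ and $\sigma(y)\geq r$, then Hypothesis \ref{h:bal} gives
\[
\Phi(y)\geq\frac{\sigma(y)}r\big(L(y,r)+r\big)\geq\frac{\sigma(y)}{C_Mr}L(x,Mr).
\]
The mean of $\sigma$ on this cube is at least $2r$, so the mean of $\sigma1_{\{\sigma\geq r\}}$ is at least $r$. Averaging in $y$, we find $L(x,Mr)\leq C_M\,\Phi*\zeta_{3\eps}(x)$. By \eqref{e:dom} and \eqref{e:growth},
\[
L(x,Q^\eps_t(x))\leq L(x,2C_\delta r_\eps(x))+L(x,2C_\delta b_\eps(x))\leq C\big(\Phi*\zeta_{3\eps}+b_\eps\big)(x)=:\Phi_\eps(x).
\]
The constant does not depend on $\eps$, so $\Phi_\eps$ converges in $L^1(\R^d)$.

\emph{Step 3: convex combinations.} Take $\eps_n\to0$. By Step 2 the densities $(t,x)\mapsto Q^{\eps_n}_t(x)$ are bounded in $L^p((0,1)\times\R^d)$, so they converge weakly to the density of $T_\delta Q$. By Mazur's lemma there are finite convex combinations $\widehat Q^n$ of $\{Q^{\eps_l}:l\geq n\}$ whose densities converge strongly, and almost everywhere along a subsequence.

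By convexity, $L(x,\widehat Q^n_t(x))$ is dominated by the same combination of the $\Phi_{\eps_l}$, and these combinations converge in $L^1$. The generalized dominated convergence theorem gives
\[
\int_0^1F_1(\widehat Q^n_t)\,dt\to\int_0^1F_1((T_\delta Q)_t)\,dt.
\]
Since $\cK$ is linear and $W_2^2$ is convex, we still have $\widehat Q^n\in\cB$, $\widehat Q^n\to T_\delta Q$ in $W_2$ and $\limsup\cK(\widehat Q^n)\leq\cK(T_\delta Q)$. Finally, $G_1(\widehat Q^n_1)\to G_1(Q_1)$ by (i) and \eqref{e:lip}. This proves \eqref{e:goal}.
\end{proof}

\section{Failure of the small noise limit}\label{sec:gap}

In this section we prove Theorem \ref{th:gap}. We write $x=(x',z)\in\R^{d-1}\times\R$.

\subsection{A criterion}

\begin{proposition}\label{prop:crit}
Let $1<p<q$, and let $a_0:\R^d\to[0,1]$ be continuous. Assume the following.
\begin{itemize}
\item[(W)] There is $u\in H^1_{\rm loc}(\R^d;[0,1])$, with $u=0$ on $\{z\leq-1\}$ and $u=1$ on $\{z\geq1\}$, such that
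\[
\Psi:=\big(a_0^{-1}|\nabla u|^{2q}\big)^{1/(q-1)}1_{\{\nabla u\neq0\}}\in L^1_{\rm loc}(\R^d).
\]
\item[(P)] There is $E\geq1$ such that, for every $\Lambda\geq1$, some $P\in\cP(\Omega)$ has the following properties. The densities $P_0$ and $P_1$ are bounded, and concentrated on $\{z\leq-2,\,|x|\leq E\}$ and $\{z\geq2\}$ respectively. The density $P_0$ is lower semicontinuous, $\sigma_P\in L^p$, and
\[
\cK(P)+\Lambda\int a_0(\sigma_P+P_0+P_1)^q\,dx\leq E.
\]
\end{itemize}
Then for every $\eta\in(0,1/2)$ there are $\rho_0,V,\Sigma$ as in Theorem \ref{th:gap} and constants $\Lambda',\ell>0$ such that (i)--(iii) of that theorem hold with $a(x)=\Lambda'a_0(x/\ell)$.
\end{proposition}

Condition (W) says that bounded densities face a wall, and (P) provides a passage through it.

\begin{proof}
Put $E_1=4^qE+1$, $\lambda=2E_1/\eta$ and $E_2=E_1+\lambda+1$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We first consider
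\[
F(\mu)=\int(c\mu^p+\Lambda a_0\mu^q)\,dx,\qquad G(\mu)=\int(c\mu^p+\lambda\psi(z)\mu)\,dx,\qquad\Sigma=\{z>1\}.
\]
The number $\Lambda$ will be fixed in Step 2. Given $\Lambda$, take $P$ from (P) and put $\varrho=4(\sigma_P+P_0+P_1)$. Choose $c>0$ with $2c\int\varrho^p\leq1$. Since $P_0$ is lower semicontinuous, we can choose a probability density $\rho_0\in C_c^\infty$ with $\rho_0\leq2P_0$.

\emph{Step 1: two competitors.} The measure $P'=(\rho_0/P_0)(\omega_0)\,P$ starts at $\rho_0$ and is at most $2P$. By Lemma \ref{lem:shift}, $T_{1/2}P'$ has marginals at most $\varrho$ and kinetic energy at most $4\cK(P)$. It ends where $\psi=0$. Hence $m_0\leq E_1$. Every minimizer for $\nu=0$ therefore has terminal mass at most $E_1/\lambda\leq\eta$ outside $\Sigma$, which is (ii). The population which rests at $\rho_0$ belongs to $\cB$, and shows that $\om\leq E_1+\lambda$.

\emph{Step 2: bounded densities do not cross.} We claim that, for a suitable $\Lambda$,
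\begin{equation}\label{e:blocked}
Q\in\cB,\quad\cL_0(Q)\leq E_2\qquad\Longrightarrow\qquad Q_1(\Sigma)\leq\eta.
\end{equation}
For such $Q$ and $\varphi\in C_c^\infty(\R^d)$, integration along the paths gives
\[
\int\varphi\,d(Q_1-Q_0)\leq\sqrt{2E_2}\,\Big(\int|\nabla\varphi|^2\sigma_Q\,dx\Big)^{1/2}.
\]
Since $Q_0$, $Q_1$ and $\sigma_Q$ are bounded, this extends to all $\varphi\in H^1(\R^d)$. Take $\varphi=u\chi$, where $0\leq\chi\leq1$, $\chi=1$ on $B_R$, $\chi=0$ outside $B_{2R}$ and $|\nabla\chi|\leq1/R$. By Jensen's inequality $\int a_0\sigma_Q^q\leq E_2/\Lambda$, and by \eqref{e:holder} $M_2(Q_1)\leq2E^2+4E_2$. The inequalities of Markov and H\"older now give
\[
Q_1(\Sigma)\leq\frac{2E^2+4E_2}{R^2}+\sqrt{2E_2}\left[\frac1R+\Big(\frac{E_2}\Lambda\Big)^{\frac1{2q}}\Big(\int_{B_{2R}}\Psi\,dx\Big)^{\frac{q-1}{2q}}\right].
\]
The right side does not involve $P$, $\rho_0$ or $c$. Choosing first $R$ and then $\Lambda$ large proves \eqref{e:blocked}.

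\emph{Step 3: the noisy problems.} By \eqref{e:blocked}, $\om\geq\lambda(1-\eta)>E_1/\eta$. Together with Theorem \ref{th:limit}, this gives (i). Since $\Sigma$ is open, \eqref{e:blocked} also shows that $\rho_1(\Sigma)\leq\eta$ whenever $\oF(\rho)<E_2$. Let $\rho$ be a minimizer of $\cF_\nu$, or the curve of marginals of a minimizer of $\cL_\nu$. By \eqref{e:eullower}, \eqref{e:compare} and Theorem \ref{th:limit}, $\oF(\rho)\leq\om+o(1)<E_2$ for small $\nu$. This is (iii).

\emph{Step 4: removing $c$.} Let $\ell^{2+d(p-1)}=1/c$, and set
\[
a(x)=\ell^{2+d(q-1)}\Lambda a_0(x/\ell),\qquad V(x)=\ell^2\lambda\psi(z/\ell).
\]
The dilation $\omega\mapsto\ell\omega$ turns the functional $\ell^2\cL_0$ above into the functional $\cL_0$ of Theorem \ref{th:gap}, and preserves boundedness of the marginals. Thus the conclusions of Steps 1 and 2 hold for the dilated $\rho_0$ and $\Sigma$, with all energies multiplied by $\ell^2$. Step 3 then applies without change.
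\end{proof}

We collect the ingredients which the three examples share.

\emph{Passages.} Let $(Y_z)_{|z|\leq3}$ be a random curve in a fixed bounded subset of $\R^{d-1}$, with a deterministic bound on its Lipschitz constant. Suppose that $Y_z$ has a density $f_z$ for a.e.\ $z$. Let $w:[-3,3]\to[0,\infty)$ be bounded with $\int w^{-1}dz<\infty$, and let $S$ be independent and uniform on $[0,1]$. Run along the graph $z\mapsto(Y_z,z)$ from $z=-2-S$ to $z=2+S$ with $dt=w(z)\,dz$, and normalize. The duration before normalization lies between $\int_{-2}^2w$ and $\int_{-3}^3w$. So the law $P$ of this path satisfies
\begin{equation}\label{e:passage}
\begin{gathered}
\cK(P)\lesssim\int_{-3}^3\frac{dz}{w(z)},\qquad\sigma_P(x',z)\lesssim w(z)f_z(x')1_{(-3,3)}(z),\\
P_0=f_z(x')1_{(-3,-2)}(z),\qquad P_1=f_z(x')1_{(2,3)}(z),
\end{gathered}
\end{equation}
with constants depending only on $w$ and the Lipschitz bound. In particular,
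\begin{equation}\label{e:pnorm}
\int\sigma_P^p\,dx\lesssim\int_{-3}^3w(z)^p\|f_z\|_\infty^{p-1}\,dz.
\end{equation}
In each example $f_z(x')$ is explicit, and is bounded and lower semicontinuous on $\{2<|z|<3\}$.

\emph{Walls.} Let $\phi(t)=\min\{(t+\frac12)_+,1\}$. Each function $u$ below is locally Lipschitz outside a closed set whose projections on the coordinate hyperplanes are negligible. It is therefore absolutely continuous on almost all lines parallel to the axes. Since $a_0\leq1$, the condition $\Psi\in L^1_{\rm loc}$ then implies $u\in H^1_{\rm loc}$.

\emph{Cantor sets.} For $0<D<n$, a product of $n$ self-similar Cantor sets gives a compact set $K\subset[-\frac12,\frac12]^n$ and a probability measure $\mu$ on $K$ such that
\begin{equation}\label{e:cantor}
\mu(B(y,r))\lesssim r^D\quad(r>0),\qquad|\{\dist(\cdot,K)\leq r\}|\lesssim r^{n-D}\quad(0<r\leq1).
\end{equation}
In particular, $\dist(\cdot,K)^{-\theta}$ is locally integrable for $\theta<n-D$.

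\subsection{Necks in parallel}

We prove case (a) when $p(d-2)\geq d$. Here $q_*=p+\alpha(p-1)/2$, and $q>q_*$ is equivalent to $\frac{\alpha+2q}{q-1}<\frac{2p}{p-1}$. Choose $D$ with
\begin{equation}\label{e:D1}
\frac{\alpha+2q}{q-1}<d-D<\frac{2p}{p-1}.
\end{equation}
The left side exceeds $2$ and the right side is at most $d$, so $0<D<d-2$. Take $K\subset\R^{d-1}$ and $\mu$ as in \eqref{e:cantor}, and set
\[
\mathcal Z=\{(x',z):\dist(x',K)\leq|z|\},\qquad a_0=\min\{\dist(\cdot,\mathcal Z),1\}^\alpha.
\]

For (P), let $Y_z=\xi+|z|Z$, where $\xi\sim\mu$ and $Z$ is independent and uniform in the unit ball of $\R^{d-1}$. Then $\|f_z\|_\infty\lesssim|z|^{-(d-1-D)}$. Take $w=|z|^\theta$ with
\[
\theta=(d-1-D)\frac{p-1}{p+1},
\]
which is less than $1$ by \eqref{e:D1}. By \eqref{e:passage} and \eqref{e:pnorm}, both $\cK(P)$ and $\int\sigma_P^p$ are bounded by a multiple of $\int_{-3}^3|z|^{-\theta}dz<\infty$. The paths stay in $\mathcal Z$, where $a_0=0$, so the same $P$ works for every $\Lambda$.

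For (W), let $s=\min\{\dist(x',K),1\}$ and $u=\phi(z/s)$. This function extends to a locally Lipschitz function outside $K\times\{0\}$. Its gradient vanishes unless $|z|\leq s/2$. On that set $|\nabla u|\leq2/s$ and $\dist(x,\mathcal Z)\geq s/4$. Integrating first in $z$, we get
\[
\int_{B_R}\Psi\,dx\lesssim\int_{|x'|\leq R}s^{1-\frac{\alpha+2q}{q-1}}\,dx',
\]
which is finite by \eqref{e:D1} and \eqref{e:cantor}. Proposition \ref{prop:crit} applies, and $a_0^{1/\alpha}$ is Lipschitz.

\subsection{Necks in series}

We prove case (a) when $p(d-2)<d$. Now
\[
q_*=p+\frac{\alpha(p+1)}{2(d-1)},\qquad\theta:=(d-1)\frac{p-1}{p+1}<1,
\]
and $q>q_*$ is equivalent to $\alpha+(q+1)\theta<(d-1)(q-1)$. Choose $D\in(0,1-\theta)$ so close to $1-\theta$ that
\begin{equation}\label{e:D2}
\alpha+(q+1)(1-D)<(d-1)(q-1).
\end{equation}
Take $K\subset[-\frac12,\frac12]$ and $\mu$ as in \eqref{e:cantor}. Let $r(z)=\dist(z,K)$, and set
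\[
\mathcal Z=\{(x',z):|x'|\leq r(z)\},\qquad a_0=\min\{\dist(\cdot,\mathcal Z),1\}^\alpha.
\]

For (P), let $Y_z=r(z)Z$, with $Z$ uniform in the unit ball of $\R^{d-1}$, and let $w=r^\theta$. Then $\|f_z\|_\infty\lesssim r(z)^{-(d-1)}$. Both $\cK(P)$ and $\int\sigma_P^p$ are bounded by a multiple of $\int_{-3}^3r^{-\theta}dz$, which is finite because $\theta<1-D$. The paths again stay in $\mathcal Z$.

For (W), let $s=\min\{|x'|,1\}$ and
\[
u(x',z)=\int\phi\Big(\frac{z-y}s\Big)\,d\mu(y).
\]
This function has the required values for $|z|\geq1$, and extends to a locally Lipschitz function outside $\{0\}\times K$. Its gradient vanishes unless $r(z)\leq s/2$. On that set $\dist(x,\mathcal Z)\geq s/4$ and
\[
|\nabla u|\leq\frac2s\,\mu\big([z-s/2,z+s/2]\big)\lesssim s^{D-1}.
\]
For fixed $x'$, the set of such $z$ has measure $\lesssim s^{1-D}$. Therefore
\[
\int_{B_R}\Psi\,dx\lesssim\int_{|x'|\leq R}s^{1-D-\frac{\alpha+2q(1-D)}{q-1}}\,dx'=\int_{|x'|\leq R}s^{-\frac{\alpha+(q+1)(1-D)}{q-1}}\,dx',
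\]
which is finite by \eqref{e:D2}. This completes case (a).

\subsection{An analytic weight}

We finally prove case (b). Write $x'=(y,x'')\in\R^4\times\R^{d-5}$, and set
\[
a_0(x)=\left(\frac{|y|^2-z^2}{1+|y|^2+z^2}\right)^6.
\]

For (W), let $s=\min\{|y|,1\}$ and $u=\phi(z/s)$, which is locally Lipschitz outside $\{y=0,\,z=0\}$. Its gradient vanishes unless $|z|\leq s/2$. On that set $|\nabla u|\leq2/s$ and $a_0\geq3^{-6}s^{12}$, so $\Psi\lesssim s^{-24/5}$. Integrating in $z$ leaves $s^{-19/5}$, which is locally integrable in $\R^4$.

For (P), note that $p<3/2$ means $5(p-1)<p+1$. We can thus choose $\beta>2$ close to $2$, and then $\theta<1$ close to $1$, such that
\begin{equation}\label{e:D3}
(3+\beta)(p-1)<p\theta+1,\qquad\beta+6\theta>8.
\end{equation}
Let $\Theta$, $U$ and $Z''$ be independent and uniform on the unit sphere of $\R^4$, on $(0,1)$ and on $(0,1)^{d-5}$ respectively. Given $\Lambda\geq1$, put
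\[
Y_z=\Big(\big(|z|+\Lambda^{-1}|z|^\beta U\big)\Theta,\ Z''\Big),\qquad w(z)=|z|^\theta.
\]
All implicit constants below are independent of $\Lambda$. The curves are uniformly bounded and Lipschitz, so $\cK(P)\lesssim1$. At height $z$ they fill a shell of inner radius $|z|$ and thickness $\Lambda^{-1}|z|^\beta$. Hence
\[
\|f_z\|_\infty\lesssim\Lambda|z|^{-3-\beta},\qquad a_0(Y_z,z)\lesssim\Lambda^{-6}|z|^{6(1+\beta)}.
\]
By \eqref{e:pnorm} and the first inequality in \eqref{e:D3}, $\sigma_P\in L^p$. By \eqref{e:passage} and the second inequality in \eqref{e:D3},
\[
\Lambda\int a_0\sigma_P^6\,dx\lesssim\Lambda^{1-6+5}\int_{-3}^3|z|^{6(1+\beta)+6\theta-5(3+\beta)}\,dz=\int_{-3}^3|z|^{\beta+6\theta-9}\,dz<\infty.
\]
The same computation on $\{2<|z|<3\}$ gives $\Lambda\int a_0(P_0^6+P_1^6)\,dx\lesssim1$. Thus (P) holds, and Proposition \ref{prop:crit} completes the proof of Theorem \ref{th:gap}. \qed

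\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BDS} A. Kh. Balci, L. Diening, M. Surnachev, New examples on Lavrentiev gap using fractals, \emph{Calc. Var. Partial Differential Equations} 59 (2020).
\bibitem{BS} A. Kh. Balci, M. Surnachev, The Lavrentiev phenomenon in calculus of variations with differential forms, arXiv:2305.04726.
\bibitem{BM} A. Baradat, L. Monsaingeon, Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport, \emph{Arch. Ration. Mech. Anal.} 235 (2020).
\bibitem{BCDN} J.-D. Benamou, G. Carlier, S. Di Marino, L. Nenna, An entropy minimization approach to second-order variational mean-field games, \emph{Math. Models Methods Appl. Sci.} 29 (2019); arXiv:1807.09078.
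\bibitem{BCS} J.-D. Benamou, G. Carlier, F. Santambrogio, Variational mean field games, in \emph{Active Particles, Vol. 1}, Birkh\"auser, 2017.
\bibitem{Bor} M. Borowski, Smoothness of weight sharply discards Lavrentiev's gap for double phase functionals, arXiv:2509.06567.
\bibitem{BCFM} M. Borowski, I. Chlebicka, F. De Filippis, B. Miasojedow, Absence and presence of Lavrentiev's phenomenon for double phase functionals upon every choice of exponents, arXiv:2303.05877.
\bibitem{BGS} M. Bul\'i\v cek, P. Gwiazda, J. Skrzeczkowski, On a range of exponents for absence of Lavrentiev phenomenon for double phase functionals, arXiv:2110.13945.
\bibitem{CGPT} P. Cardaliaguet, P. J. Graber, A. Porretta, D. Tonon, Second order mean field games with degenerate diffusion and local coupling, \emph{NoDEA} 22 (2015).
\bibitem{CF} P. Cattiaux, M. Fradon, Entropy, reversible diffusion processes, and Markov uniqueness, \emph{J. Funct. Anal.} 138 (1996).
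\bibitem{CN} A. Cosenza, L. Nenna, Small noise limit for Entropic Variational Mean-Field Games, arXiv preprint, November 2026.
\bibitem{HH} P. Harjulehto, P. H\"ast\"o, \emph{Orlicz Spaces and Generalized Orlicz Spaces}, Lecture Notes in Math. 2236, Springer, 2019.
\bibitem{HO} P. H\"ast\"o, J. Ok, Optimal approximation results for non-standard growth functionals in the super-dimensional case, arXiv:2611.15428.
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{Leo} C. L\'eonard, From the Schr\"odinger problem to the Monge--Kantorovich problem, \emph{J. Funct. Anal.} 262 (2012).
\bibitem{MZ} P.-A. Meyer, W. A. Zheng, Construction de processus de Nelson r\'eversibles, in \emph{S\'eminaire de Probabilit\'es XIX}, Springer, 1985.
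\bibitem{TZ} W. Tang, Y. P. Zhang, The convergence rate of vanishing viscosity approximations for mean field games, arXiv:2303.14560.
\bibitem{ELM} L. Esposito, F. Leonetti, G. Mingione, Sharp regularity for functionals with $(p,q)$ growth, \emph{J. Differential Equations} 204 (2004).
\bibitem{Zh} V. V. Zhikov, On Lavrentiev's phenomenon, \emph{Russian J. Math. Phys.} 3 (1995).
\end{thebibliography}
\end{document}
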